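# Weak-Memory Robustness Beyond Kleene Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

A program is *robust* against a memory model if every execution that the model allows is sequentially consistent. Conrado, Spengler, Atig and Pavlogiannis recently proved that robustness is in PSPACE for all prefix-closed models written in Kleene Algebra with Tests (KAT). They left open models that nest intersections and differences inside other operators, as the Linux kernel model (LKMM) does.

We determine the complexity of robustness for prefix-closed models with these operators. The PSPACE bound extends to all *tame* models of bounded *degree*. This class strictly contains KAT. It allows nested intersections, negated domain tests, dependencies, and subtraction of relations such as happens-before, and every fixed model has bounded degree. Neither restriction can be dropped. With $d$ nested unrestricted differences the problem is $d$-EXPSPACE-complete at bounded degree, and $(d+1)$-EXPSPACE-complete otherwise. Recursive definitions make it undecidable. Finally, for the core of LKMM (without RCU, locks and plain accesses), robustness is undecidable, but it is in PSPACE once load buffering is forbidden.

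## 1 Introduction

Programmers usually reason about concurrent code by interleaving its threads, that is, under Sequential Consistency (SC). Processors and compilers guarantee less, and a *memory model* records what they do guarantee. A program is *robust* against a model if the model gives it no executions beyond those of SC. For such a program, reasoning by interleaving is sound.

For finite-state programs, robustness was placed in PSPACE one model at a time, e.g., for TSO [5], POWER [10], Release/Acquire [15] and a C11-style model [16]. Conrado, Spengler, Atig and Pavlogiannis [8, Theorem 1.1] replaced most of these arguments by a single theorem. It applies to every model that is written in KAT and is *prefix-closed*, meaning that its executions can be built one event at a time.

However, models are commonly written in the richer language `cat` [1], which can also intersect and subtract relations. For example, LKMM [2] requires the acyclicity of a relation that contains $(\mathsf{prop}\setminus\mathsf{id})\cap\mathsf{int}$, and C11 [3] defines visible writes by subtracting one happens-before pattern from another. The algorithm of [8] relies on every violation of an axiom being a single cyclic walk, which fails for these operators, and [8] poses their treatment as an open problem. *How much of `cat` admits robustness checking in polynomial space?*

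**Our contributions.** We answer this question for the relational operators of `cat`. We state the results here and give the formal definitions in Section 2.

We write differences using complements. A complement is *guarded* if its operand begins with a step along, or against, the program order between equally labeled events. An expression is *tame* if all its complements are guarded. Up to rewriting, tame expressions can subtract the identity, program order, reads-from, modification order, happens-before, and Boolean combinations of these. The *degree* of an expression roughly counts how many walks it tracks at once.

**Theorem 1.1.** *Fix $c\geq 1$. Given a concurrent program $\mathsf P$ and a prefix-closed memory model $\mathsf{MM}$ defined by a tame expression of degree at most $c$, one can decide in PSPACE whether $\mathsf P$ is robust against $\mathsf{MM}$.*

KAT expressions are tame and have degree 1, so Theorem 1.1 contains the metatheorem of [8]. The inclusion is strict (Corollary 5.2). For a fixed model the degree condition is vacuous, so intersections and guarded complements may be nested freely. The theorem also holds when executions carry data, address and control dependencies (Lemma 6.1).

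As in [8], we encode minimal witnesses as words. We then represent each relation of the model as reachability in a narrow graph laid along the word. The main difficulty is complementation, whose subset construction widens this graph exponentially. We show that, under a guard, the subsets occurring at any one position form polynomially many chains, so they can be listed explicitly.

Our second result gives the exact cost of leaving this fragment. The *depth* of a model measures the nesting of its unguarded complements, and 0-EXPSPACE stands for PSPACE.

**Theorem 1.2.** *Fix $d\ge 0$, and consider robustness against prefix-closed models.*

1. *For models of depth at most $d$ and bounded degree, the problem is in $d$-EXPSPACE. It is $d$-EXPSPACE-hard for one fixed model of depth $d$.*
2. *For models of depth at most $d$ and unbounded degree, it is $(d+1)$-EXPSPACE-complete.*
3. *If recursive definitions are allowed, it is undecidable for one fixed model.*

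Since PSPACE $\neq$ EXPSPACE, Theorem 1.1 becomes false if either tameness or the degree bound is removed. The hard models are constructed for this purpose, and do not describe real systems.

Finally, we turn to the example that motivated the question. By *core LKMM* we mean the model of [2] without RCU, locks and plain accesses, with dependencies as defined in Section 6.

**Theorem 1.3.** *Robustness against core LKMM is undecidable, already for two threads. It is in PSPACE if the model additionally forbids $(\mathsf{po}\cup\mathsf{rf})$-cycles.*

So the obstacle for core LKMM is load buffering, and not its intersections and differences.

## 2 Preliminaries

This section recalls the setting of [8] and extends its language of memory models.

### 2.1 Executions and Programs

**Notation.** We let $[n]=\{1,\dots,n\}$, $\exp_0(x)=x$ and $\exp_{d+1}(x)=2^{\exp_d(x)}$. The class $d$-EXPSPACE consists of the problems decidable in space $\exp_d(\mathrm{poly})$. We write $R;R'$ for composition of relations and $R(X)$ for the image of $X$.

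**Execution graphs.** Fix finite, non-empty sets of threads, locations, values (including 0 and 1) and annotations. A *label* is a read, a write, a read-modify-write (RMW) or a fence. It carries a thread, an annotation and, unless it is a fence, a location and the values read or written. $\mathsf{Lab}$ is the set of labels, and $\mathsf R,\mathsf W,\mathsf{RMW},\mathsf F$ are the four kinds. An RMW both *reads* and *writes*.

An *execution graph* $G=\langle E,\mathsf{sb},\mathsf{rf},\mathsf{mb}\rangle$ has a finite set of labeled events and three relations.

- $\mathsf{sb}$ links consecutive events in a total order on each thread.
- $\mathsf{rf}$ gives each reading event exactly one source, which writes the same location and value.
- $\mathsf{mb}$ links consecutive events in a total order on the writing events of each location.

We let $\mathsf{po}=\mathsf{sb}^+$, $\mathsf{mo}=\mathsf{mb}^+$ and $\mathsf{fr}=[\mathsf R];\mathsf{rf}^{-1};\mathsf{mo}\ \cup\ [\mathsf{RMW}];\mathsf{rf}^{-1};\mathsf{mo};\mathsf{mo}$. Here $[\tau]$ is the identity on the events with label in $\tau$.

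**Programs.** Each thread is a sequence of instructions over local registers: assignments, nondeterministic assignments, conditional jumps, loads, stores, compare-and-swap (CAS) and fences. A run of a thread emits labels, with reads returning arbitrary values. A graph is an *execution of* $\mathsf P$ if each thread has a possibly unfinished run that emits the labels of its events in $\mathsf{po}$ order.

Let $N$ be the size of the input, which consists of the program, the explicitly listed domains, and the model. Our upper bounds use three facts about programs: $|\mathsf{Lab}|$ is polynomial in $N$, thread states have polynomial size, and thread steps can be checked in polynomial time.

### 2.2 Memory Models

**Expressions.** We use the grammar
$$\varphi::=[\tau]\mid b\mid\varphi\cup\varphi\mid\varphi;\varphi\mid\varphi^+\mid\varphi^{-1}\mid\varphi\cap\varphi\mid\neg\varphi\mid{\sim}\varphi .$$
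A *test* $\tau\subseteq\mathsf{Lab}$ has membership decidable in polynomial time. The *base relations* $b$ are $\mathsf{sb}$, $\mathsf{rf}$, $\mathsf{mb}$ and the following.

- $\top$ is $E\times E$.
- $\mathsf{int}$ relates events of the same thread.
- $\mathsf{loc}$ relates accesses to the same location.
- $e\sqsubseteq e'$ holds if $e=e'$, or if $e$ is $\mathsf{po}$-before $e'$ and has the same label.

An expression denotes a relation $G.\varphi$. The *complement* $\neg\varphi$ is taken in $E\times E$. The *antidomain* ${\sim}\varphi$ is the identity on the events with no outgoing $\varphi$-edge. The size $|\varphi|$ counts the nodes of the syntax tree. KAT is the fragment given by the first six productions over $\mathsf{sb},\mathsf{rf},\mathsf{mb}$.

We abbreviate $\mathsf{id}=[\mathsf{Lab}]$, $\varphi^?=\varphi\cup\mathsf{id}$, $\varphi^*=(\varphi^+)^?$ and $\varphi\setminus\psi=\varphi\cap\neg\psi$. Sets of events are represented by their identity relations. Then ${\sim}X$ is set complement, ${\sim}{\sim}\varphi$ is the domain, and $X;\top;Y$ is the product. Thus the grammar covers the recursion-free relational core of `cat`.

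**Degree and depth.** A complement is *guarded* if it has the form $\neg(\sqsubseteq;\psi)$ or $\neg(\sqsubseteq^{-1};\psi)$. For example, $\mathsf{ext}=\neg(\sqsubseteq;\mathsf{int})$ and $\mathsf{neq}=\neg(\sqsubseteq;\mathsf{loc})$ denote the complements of $\mathsf{int}$ and $\mathsf{loc}$. We define two measures.

| $\varphi$ | $\delta(\varphi)$ | $h(\varphi)$ |
|---|---|---|
| $[\tau]$, $b$, ${\sim}\psi$ | $1$ | $0$ |
| $\psi^+$, $\psi^{-1}$ | $\delta(\psi)$ | $h(\psi)$ |
| $\psi_1\cup\psi_2$, $\psi_1;\psi_2$ | $\max_i\delta(\psi_i)$ | $\max_i h(\psi_i)$ |
| $\psi_1\cap\psi_2$ | $\delta(\psi_1)+\delta(\psi_2)$ | $\max_i h(\psi_i)$ |
| $\neg\psi$, guarded | $\delta(\psi)+1$ | $h(\psi)$ |
| $\neg\psi$, unguarded | $\delta(\psi)+1$ | $h(\psi)+1$ |

The *degree* and the *depth* of an expression are the largest values of $\delta$ and $h$ on its subexpressions. The degree adapts the intersection width of [13]. An expression is *tame* if its depth is 0.

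**Tame differences.** Two expressions are *equivalent* if they agree on all execution graphs. Call $\psi$ *subtractable* if both $\psi$ and $\neg\psi$ are equivalent to tame expressions.

**Lemma 2.1.**

1. *A tame $\psi$ is subtractable if one of $\sqsubseteq;\psi$, $\ \sqsubseteq^{-1};\psi$, $\ \psi;\sqsubseteq$, $\ \psi;\sqsubseteq^{-1}$ is contained in $\psi$ in all graphs.*
2. *Subtractable expressions are closed under $\cup$, $\cap$, $\neg$ and inverse.*
3. *Let $f$ be tame and denote a partial function in all graphs. If $\psi$ is subtractable, so is $f;\psi$. If $\psi$ is tame, then $f\setminus\psi$ is equivalent to a tame expression.*
4. *Tests, base relations, $\mathsf{po}$, $\mathsf{mo}$ and $\mathsf{fr}$ are subtractable.*

Item 1 applies to every tame, transitive $\mathsf{hb}$ that contains $\mathsf{po}$. It also applies to $(\mathsf{hb}\cap\mathsf{loc});\psi$ for every tame $\psi$. Hence the following differences are all subtractable:

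- $(\mathsf{hb}\cap\mathsf{loc})\setminus((\mathsf{hb}\cap\mathsf{loc});[\mathsf W];\mathsf{hb})$, which underlies visibility in C11 [3];
- $\mathsf{loc}\setminus(\mathsf{hb}\cup\mathsf{hb}^{-1})$, which underlies data races;
- $(\mathsf{hb}\cap\mathsf{loc})\setminus\mathsf{rf}$, which occurs in LRA [22] and is handled in [8] by modifying the program.

### 2.3 Robustness

A *memory model* is an expression $\mathsf{MM}$, and $G\models\mathsf{MM}$ means that $G.\mathsf{MM}$ is irreflexive. Acyclicity and emptiness axioms are expressed by $\varphi^+$ and $\varphi;\varphi^{-1}$, and several axioms by their union. We let $\mathsf{SC}=(\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr})^+$.

A *witness* is an execution $G$ of $\mathsf P$ with $G\models\mathsf{MM}$ and $G\not\models\mathsf{SC}$. The program is *robust* against $\mathsf{MM}$ if it has no witness.

An event $e$ is *maximal* if no $\mathsf{sb}$- or $\mathsf{rf}$-edge leaves it. The graph $G-e$ is obtained by restricting $\mathsf{sb}$, $\mathsf{rf}$ and $\mathsf{mo}$ to the other events. A model is *prefix-closed* if every non-empty $G\models\mathsf{MM}$ has some maximal $e$ with $G-e\models\mathsf{MM}$. As in [8], this property is a promise on the input.

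## 3 Witnesses as Words

A minimal witness is an SC execution followed by one further event. This observation is not new [6, 15], and it underlies [8, Lemmas 3.2 and 3.3]. We use it in the following form.

A *borderline word* is a sequence of labels $w=a_1\cdots a_n$ with marks on position $n$ and on up to three earlier positions $p,q,q'$, such that the following hold.

- **(B1)** If $i<n$ and $a_i$ reads $v$ from $x$, then some earlier position writes $x$, and the last such position writes $v$.
- **(B2)** The mark $p$ is present iff $a_n$ reads. In that case $a_p$ writes the location and value that $a_n$ reads.
- **(B3)** If $a_n$ does not write, then $q$ and $q'$ are absent. If it writes $x$, the list of positions $i<n$ that write $x$ is split into a prefix and a suffix. Then $q$ ends the prefix and $q'$ starts the suffix, each being absent if its part is empty.

Let $\mathsf{rf}_0$ be the reads-from relation given by (B1). Let $\mathsf{mb}_0$ link consecutive positions below $n$ that write the same location. The graph $G_w$ has events $[n]$, orders each thread by position, and has
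$$\mathsf{rf}=\mathsf{rf}_0\cup\{(p,n)\},\qquad \mathsf{mb}=(\mathsf{mb}_0\setminus\{(q,q')\})\cup\{(q,n),(n,q')\}.$$
Pairs involving an absent mark are omitted.

**Lemma 3.1.** *If $\mathsf{MM}$ is prefix-closed and $\mathsf P$ is not robust against $\mathsf{MM}$, then $G_w$ is a witness for some borderline word $w$.*

## 4 Evaluating Memory Models on Words

In this section we prove the upper bounds. Section 4.1 introduces our representation of relations, Sections 4.2 and 4.3 construct it, and Section 4.4 gives the algorithm. The routine verifications are in Appendix C.

### 4.1 Networks and Sweeps

**Networks.** Fix a borderline word of length $n$, and a set $Q$ with distinguished elements $s$ and $t$. A *network* of *width* $|Q|$ is a directed graph on $[n]\times Q$ whose edges join equal or adjacent *columns* $\{i\}\times Q$. Column $i$ is described by three relations on $Q$:

- $A_i$, the edges within the column;
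- $F_i$, the edges to column $i+1$;
- $B_i$, the edges to column $i-1$.

Edges that would leave $[n]\times Q$ are discarded. We write $\leadsto$ for reachability by a possibly empty path. The network *represents* the relation $\{(i,j):(i,s)\leadsto(j,t)\}$.

**Sweeps.** A *track* assigns a bit string to every position, and the word itself is the first track. A *sweep* defines a new track $z$ by one of the recurrences
$$z_i=f(z_{i-1},y_{i-1},y_i,y_{i+1})\qquad\text{or}\qquad z_i=f(z_{i+1},y_{i-1},y_i,y_{i+1}).$$
Here $y_i$ collects the entries of all earlier tracks at $i$, and entries outside $[n]$ are blank. A *cascade* is a sequence of sweeps. It has exactly one solution on each word, and a candidate solution can be checked on three positions at a time. The algorithm can therefore verify sweeps of both directions in a single pass.

The rest of the section builds the following cascade. Here $K$ is $|\mathsf{Lab}|$ times a sufficiently large absolute constant.

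**Lemma 4.1.** *Let $\varphi$ have degree $c$ and depth $d$, and let $W=\exp_d((K|\varphi|)^c)$. There is a cascade of $O(|\varphi|)$ sweeps that, on every borderline word $w$, computes the columns of a network of width at most $W$ representing $G_w.\varphi$. Its entries have size polynomial in $W+N$, and its step functions can be evaluated uniformly in time polynomial in $W+N$.*

Tests and base relations have networks of width at most $K$, and the KAT operators follow the usual automata constructions. We focus on the new operators.

### 4.2 Intersection and Antidomain

Two paths with the same endpoints may change direction at different places, so they cannot be run in lockstep. We first remove the changes of direction, using the tables of Shepherdson [21]. Let
$$C_i=\{(u,v):(i,u)\leadsto(i,v)\}.$$

**Lemma 4.2.** *Three sweeps compute the relations $C_i$. Moreover, $(i,u)\leadsto(j,v)$ iff $(u,v)$ belongs to*
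$$C_i;F_i;C_{i+1};\cdots;F_{j-1};C_j\ \ (i\le j),\qquad C_i;B_i;C_{i-1};\cdots;B_{j+1};C_j\ \ (i\ge j).$$

**Intersection.** Given two networks, take $Q^1\times Q^2$ with distinguished elements $(s^1,s^2)$ and $(t^1,t^2)$. Column $i$ has the componentwise products $C^1_i\otimes C^2_i$, $F^1_i\otimes F^2_i$ and $B^1_i\otimes B^2_i$. A path in the product gives a path in each factor. Conversely, Lemma 4.2 lets two paths from column $i$ to column $j$ advance together. So the product represents the intersection.

**Antidomain.** Let $X_i$ be the set of $u$ such that $(i,u)\leadsto(j,t)$ for some $j\ge i$. By Lemma 4.2,
$$X_i=C_i^{-1}\big(\{t\}\cup F_i^{-1}(X_{i+1})\big),$$
which is a sweep. A symmetric sweep computes the sets $X'_i$ for $j\le i$. The antidomain is represented on $\{s,t\}$, with an edge $(i,s)\to(i,t)$ iff $s\notin X_i\cup X'_i$. Its width is 2, whatever the width of the operand.

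### 4.3 Complement

The *view* of position $i$ in column $j$ is
$$V(i,j)=\{u\in Q:(i,s)\leadsto(j,u)\}.$$
The pair $(i,j)$ lies in the complement iff $t\notin V(i,j)$. A subset construction would reserve a node for every possible view. We reserve nodes only for the views that occur in the given column.

**Lemma 4.3.** *Suppose that each column of a network has at most $M$ distinct views. Then $O(1)$ sweeps compute a network of width $2M+2$ for the complement.*

*Proof.* By Lemma 4.2, $V(j,j)=C_j(\{s\})$, and
$$V(i,j+1)=(F_j;C_{j+1})(V(i,j))\quad\text{for } i\le j. \tag{1}$$
Hence a forward sweep computes, for each $j$, the sorted list of the distinct views $V(i,j)$ with $i\le j$. Symmetrically, a backward sweep computes the list for $i\ge j$.

The new network has nodes $s',t'$ and $M$ slots for each of the two lists. Column $j$ has the following edges.

- $s'$ points to the slot of $V(j,j)$ in each list.
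- Each occupied slot of the first list points to the slot of its image under (1), in the first list of column $j+1$.
- Symmetrically, each occupied slot of the second list points into the second list of column $j-1$.
- An occupied slot points to $t'$ iff its view does not contain $t$.

By induction on $|j-i|$, the node $(i,s')$ reaches a slot in column $j$, and every slot it reaches there holds $V(i,j)$. Thus $(i,s')\leadsto(j,t')$ iff $t\notin V(i,j)$. ∎

For an arbitrary network of width $m$, we take $M=2^m$. A guard gives a much smaller bound, and this is the key step of Theorem 1.1.

**Lemma 4.4.** *From a network of width $m$ for $\psi$, one sweep computes a network of width $m'=m+|\mathsf{Lab}|+1$ for $\sqsubseteq;\psi$ in which every column has at most $|\mathsf{Lab}|\,(m'+1)$ distinct views. The same holds for $\sqsubseteq^{-1};\psi$.*

*Proof.* Add a new start node $s'$ and one node for each label $a$. For all $i$ and $a$, add the edges
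$$(i,s')\to(i,s),\quad (i,s')\to(i+1,a_i),\quad (i,a)\to(i+1,a),\quad (i,a_i)\to(i,s').$$
No edge leads from an old node to a new one. So $(i,s')\leadsto(i',s')$ iff $i\le i'$ and $a_i=a_{i'}$. Equal labels belong to the same thread, so this says $i\sqsubseteq i'$. Hence the network represents $\sqsubseteq;\psi$.

If $i\sqsubseteq i'$, then $(i,s')$ reaches everything that $(i',s')$ reaches, so $V(i',j)\subseteq V(i,j)$ for all $j$. In a fixed column, the views of the positions with a given label thus form a chain. A chain of subsets of an $m'$-element set has at most $m'+1$ members.

For $\sqsubseteq^{-1}$, replace $i+1$ by $i-1$ in the new edges. ∎

The views may still range over exponentially many sets along the word. Only their number within one column is small, which is why the meaning of a slot depends on the column.

### 4.4 The Complexity of Robustness

The algorithm guesses a borderline word one letter at a time, together with the tracks of Lemma 4.1 for $\mathsf{MM}$ and $\mathsf{SC}$. It simulates the threads and checks the recurrences as it goes. A represented relation contains $(i,i)$ iff $(s,t)\in C_i$, so both consistency checks are local.

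**Theorem 4.5.** *Robustness against prefix-closed models of degree $c$ and depth $d$ is decidable in space polynomial in $N+\exp_d((KN)^c)$.*

For constant $c$, this gives Theorem 1.1 and the upper bound of Theorem 1.2(1). In general $c\le N$, so $(KN)^c\le 2^{\mathrm{poly}(N)}$, which gives the upper bound of Theorem 1.2(2).

## 5 Lower Bounds

In this section we prove the lower bounds of Theorem 1.2. All of them use single-threaded programs, and models that allow every SC-consistent graph.

### 5.1 From Texts to Robustness

Given an expression $\beta$, let
$$\mathsf{SC}'=\big(\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}\cup({\sim}{\sim}\mathsf{sb});\mathsf{fr}\big)^+,\qquad \mathsf{MM}_\beta=\mathsf{SC}'\ \cup\ \big({\sim}{\sim}(\top;(\beta\cup\mathsf{ext}))\big);\mathsf{SC}.$$
The axiom $\mathsf{SC}'$ ignores the $\mathsf{fr}$-edges that leave the last event of a thread. The second axiom restores $\mathsf{SC}$, unless the graph has a single thread and $\beta$ is empty.

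A *text* is a sequence of writes of 0 by one thread, so its content lies in its locations and annotations. For a text $u$, let $H_u$ be the single-threaded graph
$$u\cdot\mathtt w(y,0)\cdot\mathtt w(y,1)\cdot\mathtt r(y,0)$$
in which $\mathsf{mo}$ follows $\mathsf{po}$. The last three events use a location and an annotation that do not occur in texts.

**Lemma 5.1.** *The model $\mathsf{MM}_\beta$ is prefix-closed, allows all SC-consistent graphs, and has the depth of $\beta$. From an NFA over texts one can compute, in polynomial time, a program that is non-robust against $\mathsf{MM}_\beta$ iff the NFA accepts some $u$ with $H_u.\beta=\emptyset$.*

**Corollary 5.2.** *Some tame, prefix-closed model that allows all SC-consistent graphs is not definable in KAT.*

### 5.2 Nested Counters

We adapt the nested counters of Stockmeyer [23]. Locations serve as the innermost indices, which makes the model independent of the input.

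Fix $k\ge0$ and a deterministic Turing machine that runs in space $\exp_k(\mathrm{poly})$. Given an input, choose a polynomially bounded $\ell$ such that the configurations can be written as strings of length $T_k$, where $T_j=\exp_j(\ell)$. We use locations $x_0,\dots,x_{\ell-1}$, and one location for each bit and each configuration symbol.

**Blocks.** A *0-block* is a write to some $x_i$, annotated $\mathsf{head}_0$. Its *value* is $i$. For $1\le j\le k+1$, a *$j$-block* has the form
$$\big((j-1)\text{-block}\cdot\mathsf{old}_j\cdot\mathsf{new}_j\big)^+\cdot\mathsf{head}_j ,$$
where each of the three names stands for a write with that annotation. The $(j-1)$-blocks are its *children*, and we identify a block with its last event.

The locations of the $\mathsf{old}_j$ and $\mathsf{new}_j$ events of a $j$-block $b$ spell two strings $\mathrm{old}(b)$ and $\mathrm{new}(b)$. For $1\le j\le k$, the *value* of $b$ is $\mathrm{old}(b)$ read in binary, least significant bit first.

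**The program.** An NFA of polynomial size accepts the non-empty sequences of $(k+1)$-blocks that satisfy the following.

- **(R1)** The children of every 1-block are $x_0,\dots,x_{\ell-1}$, in this order.
- **(R2)** In every $j$-block with $1\le j\le k$, both strings are binary, and $\mathrm{new}$ is $\mathrm{old}$ plus one, ignoring overflow.
- **(R3)** In every $(j+1)$-block with $1\le j\le k$, the first child has $\mathrm{old}\in0^+$. A child has $\mathrm{old}\in1^+$ iff it is the last.
- **(R4)** In every $(k+1)$-block, $\mathrm{old}$ is a configuration and $\mathrm{new}$ is its successor. The first $\mathrm{old}$ is the initial configuration, padded with blanks, and the last $\mathrm{new}$ is accepting.

**The model.** It remains to compare the $\mathrm{new}$ string of each block with the $\mathrm{old}$ string of the next. Let $\mathsf{Eq}_0=[\mathsf{head}_0];\mathsf{loc};[\mathsf{head}_0]$, and for $j\geq 1$ let
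$$\begin{aligned}
\mathsf{down}_j&=[\mathsf{head}_j];(\mathsf{sb}^{-1};[\text{not }\mathsf{head}_j])^+;[\mathsf{head}_{j-1}],\\
\mathsf{next}_j&=[\mathsf{head}_j];(\mathsf{sb};[\text{neither }\mathsf{head}_j\text{ nor }\mathsf{head}_{j+1}])^*;\mathsf{sb};[\mathsf{head}_j],\\
D_j^{\mathrm{old}}&=\mathsf{down}_j;\big(\mathsf{Eq}_{j-1}\cap(\mathsf{sb};\mathsf{neq};\mathsf{sb}^{-1})\big);\mathsf{down}_j^{-1},\\
D_j^{\mathrm{new}}&=\mathsf{down}_j;\big(\mathsf{Eq}_{j-1}\cap(\mathsf{sb};\mathsf{sb};\mathsf{neq};\mathsf{sb}^{-1})\big);\mathsf{down}_j^{-1},\\
\mathsf{Eq}_j&=[\mathsf{head}_j];\neg D_j^{\mathrm{old}};[\mathsf{head}_j].
\end{aligned}$$
Finally, let $\beta_k=\bigcup_{j=1}^{k+1}(\mathsf{next}_j\cap D_j^{\mathrm{new}})$.

**Lemma 5.3.** *The machine accepts its input iff the NFA accepts some $u$ with $H_u.\beta_k=\emptyset$.*

The expression $\beta_k$ depends only on $k$. It uses $\mathsf{Eq}_0,\dots,\mathsf{Eq}_k$, so it has depth $k$. Taking $k=d$ in Lemmas 5.1 and 5.3 proves the lower bound of Theorem 1.2(1).

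For Theorem 1.2(2), take $k=d+1$ and replace $\mathsf{Eq}_1$ by
$$\bigcap_{i<\ell}\ \mathsf{down}_1;\big(([x_i];\top;[x_i])\cap(\mathsf{sb};\mathsf{loc};\mathsf{sb}^{-1})\big);\mathsf{down}_1^{-1},$$
where $[x_i]$ tests the location. By (R1), this expression also relates exactly the 1-blocks with equal $\mathrm{old}$ strings. It is tame and has size $O(\ell)$, so the resulting model has depth $d$ and polynomial size.

### 5.3 Recursion

The `let rec` construct of `cat` defines a relation as a least fixed point. We reduce from Post's Correspondence Problem, with word pairs $(u_j,v_j)$. The NFA accepts the texts
$$\diamond_I\,\diamond_L\ j_1u_{j_1}\cdots j_mu_{j_m}\ \#\ \mathrm{reverse}\big(\diamond_I\,\diamond_L\ j'_1v_{j'_1}\cdots j'_{m'}v_{j'_{m'}}\big),\qquad m,m'\ge1 .$$
Symbols are encoded as distinct locations. Indices and $\diamond_I$ are annotated $I$, letters and $\diamond_L$ are annotated $L$, and $\#$ has its own annotation.

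For $a\in\{I,L\}$, the expression $\mathsf{right}_a=(\mathsf{sb};[\text{not }a])^*;\mathsf{sb};[a]$ moves to the next $a$-event. Define $\mathsf{left}_a$ likewise with $\mathsf{sb}^{-1}$, and let $\mu_a$ be the least solution of
$$\mu_a=[\#]\ \cup\ \mathsf{left}_a^{-1};\mu_a;\mathsf{right}_a .$$
Besides $(\#,\#)$, it pairs the $i$-th $a$-event to the left of $\#$ with the $i$-th one to its right.

Let $\beta=(\mu_I\cup\mu_L)\cap\mathsf{neq}$. If the two sides have different numbers of $a$-events, then some $\diamond_a$ is paired with another symbol. So $\beta$ is empty iff both the index sequences and the letter sequences mirror each other, that is, iff the text encodes a solution. The proof of Lemma 5.1 does not depend on how $\beta$ is defined. This proves Theorem 1.2(3).

## 6 The Linux Kernel Memory Model

In this section we add dependencies to executions and prove Theorem 1.3.

**Dependencies.** We now allow addresses to be computed from registers, and track dependencies through registers in the style of [20]. During a run, each register $r$ carries a set $\Psi(r)$ of reads, initially empty. For an expression, $\Psi$ is the union over its registers.

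- A load into $r$ sets $\Psi(r)$ to contain just that load.
- An assignment $r:=\mathit{exp}$ sets $\Psi(r)$ to $\Psi(\mathit{exp})$. A nondeterministic assignment empties it.
- A branch on $\mathit{exp}$ adds $\Psi(\mathit{exp})$ to $\Psi(\mathit{pc})$, where $\mathit{pc}$ is an extra register of the thread.

An event receives $\mathsf{data}$-edges from $\Psi$ of the value it writes, $\mathsf{addr}$-edges from $\Psi$ of its address, and $\mathsf{ctrl}$-edges from $\Psi(\mathit{pc})$. The graph $G-e$ restricts these three relations.

A CAS copies its operands to scratch registers, performs a load and, on success, a store. Annotations identify these adjacent pairs, which form the relation $\mathsf{rmw}$. The expected value of a CAS creates no dependency.

**Lemma 6.1.** *The upper bounds of Theorems 1.1 and 1.2 remain valid with $\mathsf{data}$, $\mathsf{addr}$ and $\mathsf{ctrl}$ as additional base relations.*

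Dependency edges may have unbounded pathwidth, as noted in [8]. They nevertheless have networks of small width, with one node per register.

**Core LKMM.** A suffix $\mathsf e$ or $\mathsf i$ denotes intersection with $\mathsf{ext}$ or $\mathsf{int}$. Following [2], let
$$\begin{aligned}
\mathsf{ow}&=\mathsf{mo}\cup\mathsf{fr},\qquad \mathsf{dep}=\mathsf{addr}\cup\mathsf{data},\qquad \mathsf{rrdep}=\mathsf{addr}\cup\mathsf{dep};\mathsf{rfi},\\
\mathsf{ppo}&=\mathsf{rrdep}^*;\big((\mathsf{rrdep}^+\cap\textsf{rb-dep})\cup\textsf{rfi-rel-acq}\cup(\mathsf{dep}\cup\mathsf{ctrl});[\mathsf W]\cup(\mathsf{ow}\cap\mathsf{int})\cup\mathsf{fence}\big),\\
\mathsf{prop}&=(\mathsf{ow}\cap\mathsf{ext})^?;\textsf{cumul-fence}^*;\mathsf{rfe}^?,\\
\mathsf{hb}&=((\mathsf{prop}\setminus\mathsf{id})\cap\mathsf{int})\cup\mathsf{ppo}\cup\mathsf{rfe},\qquad \mathsf{pb}=\mathsf{prop};\textsf{strong-fence};\mathsf{hb}^* .
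\end{aligned}$$
We need only two facts about the relations fence, strong-fence, cumul-fence, rb-dep and rfi-rel-acq. They are built from $\mathsf{po}$, $\mathsf{rfe}$, $\mathsf{rfi}$ and tests by union and composition. They are empty in graphs without fences, acquires and releases.

The model has four axioms:

- $(\mathsf{po}\cap\mathsf{loc})\cup\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr}$ is acyclic (*coherence*);
- $\mathsf{rmw}\cap(\mathsf{fre};\mathsf{moe})$ is empty (*atomicity*);
- $\mathsf{hb}$ is acyclic;
- $\mathsf{pb}$ is acyclic.

By Lemma 2.1, it is equivalent to a fixed tame model.

**Lemma 6.2.** *Core LKMM together with the acyclicity of $\mathsf{po}\cup\mathsf{rf}$ is prefix-closed.*

Lemmas 6.1 and 6.2 give the second half of Theorem 1.3.

**Undecidability.** We start from the following result of [8, Theorem 7.1 and its proof]. *Given a two-threaded program whose only memory instructions are loads and stores to fixed locations, it is undecidable whether it has a coherent execution in which both threads terminate.*

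The reduction from this problem to robustness in [8] encloses the program in a load-buffering cycle. LKMM would reject such a cycle if it consisted of dependencies and reads-from edges. We therefore hide the dependencies, by replacing each load $r:=x$ of thread $t$ with the following *checked load*. Here $z_t$ is a fresh location private to $t$.

```
    v  := NDet(Val)
    r1 := x
    z_t := 0
    r2 := CAS(z_t, r1 = v, 1)
    r3 := z_t
L:  if r3 goto L
    r  := v
```

If the guess `v` is right, the CAS expects 1 and fails, and the thread continues. If the guess is wrong, the CAS succeeds and the thread loops forever. In the first case, no event depends on the load of $x$.

Given $\mathsf P$, we make all its accesses relaxed and all its loads checked. Then, for fresh locations $y_1,y_2$, we let thread $t_i$ start with a checked load of $y_i$ whose guess is fixed to 1, and end with $y_{3-i}:=1$. Call the result $\mathsf P'$.

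**Lemma 6.3.** *$\mathsf P'$ is non-robust against core LKMM iff $\mathsf P$ has a coherent execution in which both threads terminate.*

This gives the first half of Theorem 1.3.

## 7 Related Work

We discuss the closest work beyond the robustness results of Section 1.

**Uniform treatments of memory models.** Kater [14] introduced KAT as a language for reasoning about memory models, and [8] built on it. Conrado and Pavlogiannis [7] study monadic second-order logic (MSO) for the same purpose. Our recursion-free expressions are MSO-definable, so mere decidability for prefix-closed models follows from [8, Lemma 3.3] and Courcelle's theorem [9]. That route gives a tower of exponentials in the numbers of threads and locations, with a height that depends on the formula. Theorem 1.1 removes the tower for tame models, and Theorem 1.2 shows that it is unavoidable in general.

**Intersections of walks.** Precomputing loops and then taking products, at a cost governed by intersection width, is the method of Göller, Lohrey and Lutz [13] for propositional dynamic logic. Section 4.2 is a version of it for words. Nakamura proves the equational theory of the positive calculus of relations with transitive closure EXPSPACE-complete [18], and that of relational Kleene algebra with graph loop PSPACE-complete [19]. The hardness caused by unbounded intersections parallels that for regular expressions with intersection [12].

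**Complements of monotone relations.** Bollig, Fortin and Gastin [4] and Fortin [11] eliminate complements of interval-preserving relations in star-free dynamic logic, to obtain expressiveness results. Vector clocks [17] likewise rely on causality being monotone along each thread. Lemma 4.4 uses the same kind of monotonicity to obtain a polynomial size bound, and allows the guard to be followed by an arbitrary expression.

**Hidden dependencies.** IMM [20] has a dedicated dependency for the expected value of a CAS. Our checked load relies on a failed CAS having no such ordering effect in LKMM.

## 8 Conclusion

For prefix-closed models of bounded degree, robustness stays in PSPACE when KAT is extended with intersections, antidomains, guarded complements and dependencies. Each level of unguarded complementation costs exactly one exponential, and so does unbounded degree. Our upper bounds still need prefix-closedness, so they do not apply to hardware models that allow load buffering. They also exclude recursive definitions. In particular, we do not know whether LKMM without load buffering remains decidable when its recursive RCU axiom is added.

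## A Proofs of Section 2

*Proof of Lemma 2.1.* (1) As $\sqsubseteq$ is reflexive, the inclusion of $\sqsubseteq;\psi$ in $\psi$ is an equality. So $\neg\psi$ is equivalent to the guarded complement $\neg(\sqsubseteq;\psi)$. The second case is the same. The last two cases reduce to the first two for $\psi^{-1}$, since complement commutes with inverse.

(2) Use De Morgan's laws and the same commutation.

(3) For a partial function $f$, we have
$$\neg(f;\psi)=({\sim}f);\top\ \cup\ f;\neg\psi\qquad\text{and}\qquad f\setminus\psi=({\sim}(f\cap\psi));f .$$

(4) Item 1 covers $\top$, $\mathsf{int}$, $\mathsf{loc}$, $\sqsubseteq$ and $\mathsf{po}$. Item 2 then covers $\mathsf{id}={\sqsubseteq}\cap{\sqsubseteq^{-1}}$. Tests, $\mathsf{sb}$, $\mathsf{mb}$ and $\mathsf{rf}^{-1}$ are partial functions, so item 3 applies to them with $\psi=\mathsf{id}$. Next,
$$\neg\mathsf{mo}=\mathsf{mo}^{-1}\cup\mathsf{id}\cup\neg\big([\mathsf W\cup\mathsf{RMW}];\mathsf{loc};[\mathsf W\cup\mathsf{RMW}]\big),$$
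and item 1 applies to the last operand. Finally, $\mathsf{mo};\mathsf{mo}=\mathsf{mb};\mathsf{mo}$, so items 2 and 3 cover $\mathsf{fr}$. ∎

## B Proofs of Section 3

*Proof of Lemma 3.1.* Take a witness $G$ with the fewest events. It is non-empty, so it has a maximal $e$ with $G-e\models\mathsf{MM}$. The graph $G-e$ is an execution of $\mathsf P$, and hence it satisfies $\mathsf{SC}$ by minimality. List its events along a linear extension of $(G-e).\mathsf{SC}$. This order agrees with $\mathsf{po}$ and $\mathsf{mo}$.

Let $r$ read from $u$ in $G-e$, so $u$ precedes $r$. Suppose that some $u'$ strictly between them writes the same location. Then $(u,u')\in\mathsf{mo}$. If $r$ is a read, then $(r,u')\in\mathsf{fr}$, which contradicts the order. If $r$ is an RMW, then $(u',r)\in\mathsf{mo}$, so $(r,r)\in\mathsf{fr}$, which contradicts $\mathsf{SC}$. Thus (B1) holds and describes $\mathsf{rf}$ in $G-e$.

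Now append $e$, which is last in its thread and is read by no event. Mark its source as $p$, its $\mathsf{mb}$-predecessor as $q$ and its $\mathsf{mb}$-successor as $q'$, where these exist. The result is a borderline word $w$ with $G_w=G$, up to renaming events. ∎

## C Proofs of Section 4

*Proof of Lemma 4.2.* Let $L_i$ and $R_i$ be reachability between nodes of column $i$ using only columns $\le i$ and $\ge i$, respectively. Cutting a path at its visits to column $i$ gives
$$L_i=(A_i\cup B_i;L_{i-1};F_{i-1})^*,\qquad R_i=(A_i\cup F_i;R_{i+1};B_{i+1})^*,\qquad C_i=(L_i\cup R_i)^* .$$
Terms that refer to columns outside $[n]$ are empty. These are three sweeps.

Every pair in the products of the lemma is connected by a path. For the converse, let $i\le j$ and use induction on $j-i$. The case $i=j$ is the definition of $C_i$. If $i<j$, the path contains an edge from column $j-1$ to column $j$. The induction hypothesis applies to the part before this edge, and the part after it lies in $C_j$. The case $i>j$ is symmetric. ∎

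*Proof of Lemma 4.1.* We proceed by induction on $\varphi$.

**Tests and KAT operators.** A test has nodes $s,t$, and the edge $s\to t$ in the columns that satisfy it. Conditions on marks are treated as tests.

- For union, take the disjoint union with fresh $s,t$. Add $s\to s^1$, $s\to s^2$, $t^1\to t$ and $t^2\to t$ in every column.
- For composition, take the disjoint union with start $s^1$ and target $t^2$. Add $t^1\to s^2$ in every column.
- For transitive closure, add $t\to s$ in every column.
- For inverse, reverse all edges and swap $s$ and $t$.

The first three are correct by cutting paths at the added edges, and the last by reversing paths. Each takes one sweep.

**Base relations.** Take a set of *keys*, with subsets $\mathrm{Start}_i$, $\mathrm{Stop}_i$, $\mathrm{Exit}_i$ determined by the letter at $i$. Consider the network on the keys and $s,t$ with $B_i=\emptyset$ and
$$F_i=\{(s,\kappa):\kappa\in\mathrm{Start}_i\}\cup\{(\kappa,\kappa):\kappa\notin\mathrm{Stop}_i\},\qquad A_i=\{(\kappa,t):\kappa\in\mathrm{Exit}_i\}.$$
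It represents the pairs $i<j$ for which some key of $\mathrm{Start}_i\cap\mathrm{Exit}_j$ is not stopped strictly between $i$ and $j$. We use the following instances, in which each set is a singleton or empty.

| Relation | Start | Stop | Exit |
|---|---|---|---|
| $\mathsf{sb}$ | thread | thread | thread |
| $\mathsf{rf}_0$ | location written | location written | location read, if $i<n$ |
| $\mathsf{mb}_0$ | location written | location written | location written, if $i<n$ |

The pairs $i<j$ of $\top$, $\mathsf{int}$, $\mathsf{loc}$ and $\sqsubseteq$ are obtained with an empty Stop. For these, Start and Exit both hold a constant, the thread, the location and the label, respectively. We then add the diagonal (for $\mathsf{loc}$, on non-fences only), and for the first three also the inverse. Finally,
$$\mathsf{rf}=\mathsf{rf}_0\cup[p];\top;[\text{last}],\qquad\mathsf{mb}=[\text{not }q];\mathsf{mb}_0\ \cup\ [q];\top;[\text{last}]\ \cup\ [\text{last}];\top;[q'].$$
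All these networks have width $O(|\mathsf{Lab}|)$. We choose $K\ge6|\mathsf{Lab}|$ to bound them.

**Width.** The other operators were treated in Sections 4.2 and 4.3. Let $x(\varphi)=(K|\varphi|)^{\delta(\varphi)}$. We claim that the network of $\varphi$ has width at most $\exp_{h(\varphi)}(x(\varphi))$. By induction on $h$, for all $x,y\ge2$,
$$\exp_h(x)+\exp_h(y)\le\exp_h(x+y),\qquad \exp_h(x)\exp_h(y)\le\exp_h(xy). \tag{2}$$

- Tests, base relations and antidomains have width at most $K$. Closure and inverse preserve the width.
- Union and composition have width at most $m_1+m_2+2$. Use (2) and $x(\psi_1)+x(\psi_2)+2\le x(\varphi)$.
- Intersection has width $m_1m_2$. Use (2) and $x(\psi_1)x(\psi_2)\le x(\varphi)$.
- For a guarded $\varphi=\neg\psi$, use the network of Lemma 4.4 for $\psi$. As for composition, its width is $m'\le\exp_{h(\psi)}(x(\psi))$. Lemma 4.3 gives width
$$2|\mathsf{Lab}|(m'+1)+2\le Km'\le\exp_{h(\psi)}(Kx(\psi)),$$
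and $Kx(\psi)\le x(\varphi)$.
- For an unguarded $\varphi=\neg\psi$, Lemma 4.3 gives width $2\cdot2^m+2\le2^{m+2}\le\exp_{h(\psi)+1}(x(\psi)+2)$, and $x(\psi)+2\le x(\varphi)$.

Thus the networks of all subexpressions have width at most $W$, and their node sets do not depend on the word. Each subexpression adds $O(1)$ sweeps. An entry consists of a bounded number of relations on $W$ nodes, or of lists of at most $W$ sets of nodes. The step functions evaluate tests, compose and close relations, take images and sort lists. All of this takes time polynomial in $W+N$. ∎

*Proof of Theorem 4.5.* Take the cascades of Lemma 4.1 for $\mathsf{MM}$ and $\mathsf{SC}$, each followed by the sweeps of Lemma 4.2. A nondeterministic machine first guesses the label $a_n$. It then guesses the marked word from left to right, and does the following.

1. It checks (B1) by storing the last value written to each location. It checks (B2) and (B3) against the guessed $a_n$, which it compares with the last letter.
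2. It stores the state of each thread. For each letter, it guesses steps of the corresponding thread, one at a time, until that label is emitted.
3. It guesses the entries of all tracks at each position and retains the last three positions. It checks every recurrence at every position, using blanks at the two ends.

It accepts if all checks succeed, no column of the network for $\mathsf{MM}$ has $(s,t)\in C_i$, and some column of the network for $\mathsf{SC}$ does.

A sweep has a unique solution once the earlier tracks are fixed. By induction along the cascade, the guessed tracks pass the checks iff they are the true ones. So the machine accepts iff some $G_w$ is a witness. By Lemma 3.1, this holds iff $\mathsf P$ is not robust.

By Lemma 4.1, the machine uses space polynomial in $N+\exp_d((KN)^c)$. Savitch's theorem makes it deterministic, and we negate its answer. ∎

## D Proofs of Section 5

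*Proof of Lemma 5.1.* The expression ${\sim}{\sim}(\top;\psi)$ denotes $\mathsf{id}$ if $\psi$ is non-empty, and $\emptyset$ otherwise. Also $G.\mathsf{SC}'\subseteq G.\mathsf{SC}$. Hence $G\models\mathsf{MM}_\beta$ iff

- (a) $G\models\mathsf{SC}$, or
- (b) $G$ has a single thread, $G\models\mathsf{SC}'$ and $G.\beta=\emptyset$.

The only complement outside $\beta$ is guarded, which gives the claim on depth.

For prefix-closedness, note that deleting a maximal event can only shrink $\mathsf{po}$, $\mathsf{rf}$, $\mathsf{mo}$ and $\mathsf{fr}$. In case (a), the last event of a linear extension of $G.\mathsf{SC}$ is maximal, and deleting it preserves (a). In case (b), let $e$ be the last event of the thread. It is maximal, since an $\mathsf{rf}$-edge leaving it would close a cycle in $\mathsf{SC}'$. Every other event has an $\mathsf{sb}$-successor in $G$. So $(G-e).\mathsf{SC}\subseteq G.\mathsf{SC}'$, and $G-e$ satisfies (a).

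The program simulates the NFA by nondeterministic jumps, performing one store per transition. From an accepting state it may run $y:=0;\ y:=1;\ r:=y$ and stop.

A witness satisfies (b), so its $\mathsf{rf}$- and $\mathsf{mo}$-edges follow $\mathsf{po}$. To violate $\mathsf{SC}$ it needs an $\mathsf{fr}$-edge. So it contains the final read, and this read returns 0. The witness is therefore $H_u$ for an accepted $u$, and $H_u.\beta=\emptyset$.

Conversely, every $H_u$ satisfies $\mathsf{SC}'$ and violates $\mathsf{SC}$. So it is a witness whenever $u$ is accepted and $H_u.\beta=\emptyset$. ∎

*Proof of Corollary 5.2.* Let $\beta={\sim}(\top;[\mathsf F])$. On a non-empty graph, it is empty iff there is a fence. So $\mathsf{MM}_\beta$ forbids $\mathtt w(y,0)\cdot\mathtt w(y,1)\cdot\mathtt r(y,0)$ with $\mathsf{mo}$ following $\mathsf{po}$, but allows the same graph with a fence in front. The second graph contains all events and all $\mathsf{sb}$-, $\mathsf{rf}$- and $\mathsf{mb}$-edges of the first. KAT operators are monotone, so a KAT model that forbids the first also forbids the second. ∎

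*Proof of Lemma 5.3.* Fix an accepted text. Between two successive $j$-blocks there are only events whose annotations have index greater than $j$. Hence $\mathsf{down}_j$ relates each $j$-block exactly to its children. The relation $\mathsf{next}_j$ pairs consecutive children of a $(j+1)$-block. For $j=k+1$, it pairs consecutive blocks of the text. The three final events of $H_u$ affect none of these relations.

Call level $j\ge1$ *correct* if the children of every $j$-block have the values $0,\dots,T_{j-1}-1$, in this order. Level 1 is correct by (R1).

*Claim.* If levels $1,\dots,j$ are correct, then for all $j$-blocks $b,b'$,
$$(b,b')\in D_j^{\mathrm{old}}\iff\mathrm{old}(b)\ne\mathrm{old}(b'),\qquad (b,b')\in D_j^{\mathrm{new}}\iff\mathrm{new}(b)\ne\mathrm{old}(b').$$

We use induction on $j$. The relation $\mathsf{Eq}_{j-1}$ pairs exactly the $(j-1)$-blocks of equal value. This holds by definition for $j=1$, and by the induction hypothesis otherwise. As level $j$ is correct, $\mathsf{Eq}_{j-1}$ pairs a child of $b$ with a child of $b'$ iff they have the same position. One $\mathsf{sb}$-step from a child leads to the $\mathrm{old}$ symbol at that position, and two steps lead to the $\mathrm{new}$ symbol. This proves the claim.

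Now let $j\le k$ and let levels $1,\dots,j$ be correct. Then the strings of $j$-blocks have $T_{j-1}$ bits. By the claim and (R2), $\mathsf{next}_j\cap D_j^{\mathrm{new}}$ is empty iff the values of consecutive children of each $(j+1)$-block increase by one modulo $T_j$. By (R3), this holds iff level $j+1$ is correct.

So the first $k$ terms of $\beta_k$ are empty iff all levels up to $k+1$ are correct. In that case all configurations have length $T_k$. By the claim, the last term is then empty iff each $\mathrm{new}$ configuration equals the next $\mathrm{old}$ one. By (R4), an accepted text with empty $\beta_k$ thus describes an accepting computation.

Conversely, an accepting computation, written with correct counters at all levels, gives such a text. ∎

## E Proofs of Section 6

*Proof of Lemma 6.1.* Stopping a run before its last event restricts the dependency relations, so the proof of Lemma 3.1 is unchanged.

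The *segment* of position $i$ consists of the steps of its thread after that thread's previous event, up to and including the step that emits $a_i$. We extend letter $i$ by three items:

- the register that $a_i$ loads, if any;
- the relation $\mathrm{Flow}_i$ of pairs $(r,r')$ such that the segment passes the old $\Psi(r)$ into the new $\Psi(r')$, which is the identity on the registers of other threads;
- for each $b\in\{\mathsf{data},\mathsf{addr},\mathsf{ctrl}\}$, the set $\mathrm{Use}^b_i$ of registers whose old sets $\Psi$ the segment passes into the $b$-predecessors of $i$.

The machine of Theorem 4.5 accumulates these items, in polynomial space, while it simulates the segment.

The network for $b$ has the nodes $s,t$ and one node per register. Its edges are:

- $(i,s)\to(i,r)$ if $a_i$ loads $r$;
- $(i-1,r)\to(i,r')$ for $(r,r')\in\mathrm{Flow}_i$;
- $(i-1,r)\to(i,t)$ for $r\in\mathrm{Use}^b_i$.

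By induction on $j$, we have $(i,s)\leadsto(j,r)$ iff $i\in\Psi(r)$ after the first $j$ segments. So the network represents $b$. After increasing $K$ by the number of registers, the proofs of Lemma 4.1 and Theorem 4.5 apply unchanged. ∎

*Proof of Lemma 6.2.* A non-empty consistent graph has a maximal event, since $\mathsf{po}\cup\mathsf{rf}$ is acyclic. Deleting it restricts $\mathsf{sb}$, $\mathsf{rf}$, $\mathsf{mo}$, $\mathsf{int}$, $\mathsf{ext}$, $\mathsf{loc}$, $\neg\mathsf{id}$, the tests and the dependencies. The relation in each axiom is built from these by monotone operators, so it can only shrink. ∎

*Proof of Lemma 6.3.* In a coherent execution, every read of $z_t$ reads from the last write to $z_t$ that precedes it in $\mathsf{po}$. So a thread passes a checked load iff the loaded value equals the guess.

Let $G$ be a witness for $\mathsf P'$. It is non-empty, so some thread performs its first read. The source of this read is the last write of the other thread, which has therefore terminated. That thread has also performed its first read, so by the same argument both threads terminate. Hence all guesses are right. Restricting $G$ to the locations of $\mathsf P$ gives a coherent execution of $\mathsf P$ in which both threads terminate.

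Conversely, take such an execution of $\mathsf P$. Extend it to an execution $G$ of $\mathsf P'$ as follows. All guesses are right, the accesses to each $z_t$ follow $\mathsf{po}$, and each first read takes its value from the other thread's last write. These last two edges close a $(\mathsf{po}\cup\mathsf{rf})$-cycle, so $G\not\models\mathsf{SC}$.

It remains to check the four axioms. The graph $G$ is coherent on every location. No CAS succeeds, so atomicity holds. There are no fences, acquires or releases, so $\mathsf{pb}=\emptyset$.

For $\mathsf{hb}$, observe that $\mathsf{data}=\mathsf{addr}=\emptyset$, and that every $\mathsf{ctrl}$-edge starts at a read of some $z_t$. Therefore
$$\mathsf{hb}\subseteq\mathsf{ctrl}\cup(\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr})^+ .$$
An $\mathsf{hb}$-edge that changes location thus goes from some $z_t$ to a shared location, and no edge goes back. So an $\mathsf{hb}$-cycle would stay on one location. Its $\mathsf{ctrl}$-edges would then lie in $\mathsf{po}\cap\mathsf{loc}$, which contradicts coherence. Hence $G$ is a witness. ∎

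Our graphs, like those of [8], have no initial writes, but the reduction does not depend on this. If initial writes are present, give them a value that is never guessed. A checked load that passes then never reads an initial write. A coherent execution in which neither thread passes its first check has only reads of initial values and private accesses, so it satisfies $\mathsf{SC}$. In a witness, some thread therefore reads the other's last write, and the argument continues as above.
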